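\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal G}

\title{Test Set Sizing for Arbitrary Models:\\ Integrity Without a Test Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that under bounded squared error no rows need to be held out to measure a model's error honestly, whatever the learning algorithm. Every algorithm can be replaced by a weighted average of its own fits whose extra error, summed over all sample sizes, is at most a constant. Outside a set of sample sizes $m$ of density zero, the leave-one-out error of this average measures its true error as well as an independent test set of $m$ further rows would, including the leading constant. Nothing is assumed about stability, dimension or the distribution, and the result holds for every bounded exp-concave loss. A version using $m^3$ fits attains the optimal order. The exceptional sample sizes cannot be removed. For classification error the result is false: the same integrity can cost a constant amount of accuracy per sample size.
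\end{abstract}

\section{Introduction}

A row that is held out for testing is lost to training, so an accurate model and an accurate report of its error appear to compete for the same data. Dubbs \cite{D24,D25} scored the report by an Integrity Metric (IM). He found that for Gaussian linear and ridge regression it is best to train on only order $m^{2/3}$ of the $m$ rows, and he asked what happens for nonlinear models. This paper asks how much accuracy integrity must cost when the algorithm is arbitrary and its fits may be averaged. For squared error, it costs essentially nothing.

Let the rows $z_i=(x_i,y_i)$ be i.i.d.\ with law $P$, let $S_m=(z_1,\dots,z_m)$, and let $S_m^{-i}$ omit row $i$. A model $f$ maps inputs to a compact convex set of predictions in a Euclidean space. Its loss $\ell(f,z)=\ell(f(x),y)$ lies in $[0,1]$, and its true error is $L(f)=E_z\,\ell(f,z)$, where $z$ always denotes a fresh row. Except in Theorem 7, the loss is \emph{$\eta$-exp-concave} for some $0<\eta\le1$: the map $a\mapsto e^{-\eta\ell(a,y)}$ is concave. Squared error on $[0,1]$ qualifies with $\eta=1/2$. After rescaling, so do the Brier score and the log loss with probabilities bounded below.

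A learner $A$ is any measurable, possibly randomized rule that turns a sample into a model, with all of its tuning included. We write $A_m=A(S_m)$, and $R_A(m)=E\,L(A_m)$ for its learning curve. If the model $B_m$ is delivered with the reported error $\hat L_m$, we put
\[
\IM_m=E\big(\hat L_m-L(B_m)\big)^2,\qquad \IM^\circ_m=\frac1m\,E\,\Var_z\ell(B_m,z)\le\frac1{4m}.
\]
The second quantity is the IM that one would get by training on all $m$ rows and receiving $m$ more for free as a test set. Dubbs compares $\hat L_m$ with the noise level $\sigma^2$. For a hold-out estimate his metric equals $\IM_m+E(L(B_m)-\sigma^2)^2$, whereas we control integrity and accuracy separately. Our main result, stated in full in Section 3, is:

\medskip
\noindent{\bf Theorem 6.} {\it For every learner $A$ there is a learner $B$, whose output is a weighted average of fits of $A$ to subsets of the data, with the following property. Report the leave-one-out error
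\begin{equation}\label{loo}
\hat L_m=\frac1m\sum_{i=1}^m\ell\big(B(S_m^{-i}),z_i\big).
\end{equation}
Then for every $P$ and all $1\le a\le b$,
\[
\sum_{m=a}^b\big(R_B(m)-R_A(m)\big)\le\frac{\log(6a^2)}{\eta},
\qquad
\sum_{m=1}^\infty\Big(\sqrt{\IM_m}-\sqrt{\IM_m^\circ}\Big)^2\le\frac{1200}{\eta^2}.
\]
In particular, $\IM_m=\IM^\circ_m+o(1/m)$ outside a set of $m$ of density zero.}
\medskip

For comparison, holding out $k$ rows gives an IM of order $1/k$. It also shifts the learning curve by $k$, which can make the first sum of order $k$. To reach an IM of order $1/m$ in this way, one must give up a constant fraction of the data. Earlier rules for sizing a test set, such as \cite{Kearns,Joseph,D24,D25}, choose a point on this trade-off. Cross-validation is never worse than the hold-out for evaluating a randomly chosen fold's model \cite{BKL}, but for some learners it is no better in order \cite{NUW1}; see \cite{NUW2} for further lower bounds. There are also learners whose error cannot be estimated from the training sample by any method \cite{GNSW}, so some change of learner is unavoidable.

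The classical way out is to assume that the learner is stable \cite{DW,BE}. Bayle, Bayle, Janson and Mackey \cite{BBJM} showed that cross-validation behaves like a test set of size $m$ when the mean square effect of one row on the loss is $o(1/m)$. Stability cannot in general be verified for a black box \cite{KB}, but Soloff, Barber and Willett \cite{SBW} showed that bagging \cite{Breiman} enforces it; see also \cite{BS}. For subsets of size $p$ their bound has order $p/(m(m-p))$, which is sharp for bagging. This is $o(1/m)$ only if $p/m\to0$. Theorem 6 reaches $o(1/m)$ at almost every sample size while keeping the accuracy of the learner trained on all the rows. To our knowledge, no earlier result does both.

The mechanism is that instability is wasted accuracy. If a learner is unstable, then averaging it over the deletion of one row improves it. We build a learner that cannot be improved much in this way, and its total instability is then paid for by the total fall of its learning curve, which is at most $1$. The aim is similar in spirit to the conversion of arbitrary learners into monotone ones \cite{Monotone}.

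Theorem 7 shows that the conflict between accuracy and integrity is real for classification error. Proposition 8 shows that exceptional sample sizes are unavoidable even for squared error. Theorem 9 gives a polynomial-time version.

\section{Preliminaries}

For random models $f$ and $g$, write $R(f)=E\,L(f)$ and $d(f,g)^2=E(\ell(f,z)-\ell(g,z))^2$. The function $d$ satisfies the triangle inequality. Averages of models are taken pointwise. Let $\G_m$ be the $\sigma$-field generated by the unordered sample $S_m$ and by $z_{m+1},z_{m+2},\dots$. These $\sigma$-fields decrease with $m$, and conditioning a function of $S_m$ on $\G_m$ averages it over the $m!$ orderings.

The first lemma is a standard consequence of exp-concavity; see \cite{vE}.

\begin{lem}\label{avg}
If $\bar f=E(f\mid\mathcal F)$ for some $\sigma$-field $\mathcal F$, then $R(\bar f)\le R(f)-\frac\eta3\,d(f,\bar f)^2$. Also,
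\[
R\Big(\frac{f+g}2\Big)\le\frac{R(f)+R(g)}2-\frac{\eta}{12}\,d(f,g)^2.
\]
\end{lem}
\begin{proof}
Let $X=\ell(f,z)-\ell(\bar f,z)$. Jensen's inequality gives $Ee^{-\eta X}\le1$. Since $e^{-t}\ge1-t+t^2/3$ for $|t|\le1$, we get $EX\ge\frac\eta3EX^2$. For the second claim, apply the first to a model that equals $f$ or $g$ according to a fair coin, and average over the coin. The conditional second moment of $X$ is then at least its conditional variance, which is $(\ell(f,z)-\ell(g,z))^2/4$.
\end{proof}

Averaging $A$ over orderings and over its internal randomness therefore does not raise its learning curve. In Proposition 3 and Theorem 6 we may thus assume that $A$ is \emph{symmetric}, meaning deterministic and independent of the order of the rows. On the empty sample it returns some fixed model.

The expansion in the next lemma is essentially that of \cite{BBJM}.

\begin{lem}\label{stab}
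Let $B$ be symmetric, let $\hat L_m$ be given by \eqref{loo}, and put $\beta_m=d(B_m,B_{m-1})^2$. Let $\bar g(z)=E(\ell(B_{m-1},z)\mid z)$, let $v_m=\Var\bar g(z)$, and let $Z_m=\frac1m\sum_i(\bar g(z_i)-E\bar g)$. Then
\begin{align}
E\big(\hat L_m-L(B_m)-Z_m\big)^2&\le9\beta_m,\label{s1}\\
E\big(\ell(B_{m-1},z)-\bar g(z)\big)^2&\le2(m-1)\beta_m,\label{s2}\\
\big|\sqrt{v_m/m}-\sqrt{\IM_m^\circ}\big|&\le2\sqrt{\beta_m}.\label{s3}
\end{align}
Consequently $\big|\sqrt{\IM_m}-\sqrt{\IM_m^\circ}\big|\le5\sqrt{\beta_m}$.
\end{lem}
\begin{proof}
Let $g_i=\ell(B(S_m^{-i}),z_i)$, with orthogonal Hoeffding decomposition $g_i=\sum_{U}g_{i,U}$ over the subsets $U$ of $\{1,\dots,m\}$. For $j\ne i$, the expected variance of $g_i$ over row $j$ alone is
\[
\sum_{U\ni j}Eg_{i,U}^2=\tfrac12\,d\big(B(S_m^{-1}),B(S_m^{-2})\big)^2\le2\beta_m,
\]
by symmetry and the triangle inequality through $B_m$. Summing over $j$,
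\begin{equation}\label{infl}
\sum_U|U\setminus\{i\}|\;Eg_{i,U}^2\le2(m-1)\beta_m.
\end{equation}
Since $\bar g(z_i)=g_{i,\emptyset}+g_{i,\{i\}}$, this proves \eqref{s2}.

Let $\tilde L=\frac1m\sum_iL(B(S_m^{-i}))$. We have $L(B(S_m^{-i}))=\sum_{U\not\ni i}g_{i,U}$, so
\[
\hat L_m-\tilde L-Z_m=\frac1m\sum_{|U|\ge2}\ \sum_{i\in U}g_{i,U}.
\]
By orthogonality and Cauchy--Schwarz, the second moment of this is at most
\[
\frac1{m^2}\sum_i\sum_{U\ni i,\,|U|\ge2}|U|\,Eg_{i,U}^2\le4\beta_m,
\]
where we used $|U|\le2(|U|-1)$ and \eqref{infl}. Jensen's inequality gives $E(\tilde L-L(B_m))^2\le\beta_m$, and \eqref{s1} follows.

The numbers $\sqrt{m\,\IM_m^\circ}$ and $\sqrt{v_m}$ are the $L^2$ norms of $\ell(B_m,z)$ and $\bar g(z)$ after centering in $z$. Centering is a contraction, so they differ by at most $\sqrt{\beta_m}+\sqrt{2(m-1)\beta_m}\le2\sqrt{m\beta_m}$. This is \eqref{s3}. The last claim follows because $EZ_m^2=v_m/m$.
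\end{proof}

These two lemmas already say something about the choice of split. Let $U_{p,m}$ be the average of $A$ over all training sets of $p$ rows from $S_m$. For $p<m$, its leave-one-out error is the out-of-bag error, in which each row is scored by the average of the fits that did not use it. Dubbs \cite{D25} warns that choosing $p$ for measured accuracy sacrifices integrity. Once the fits are averaged, the choice that is best in expectation sacrifices almost none.

\begin{prop}\label{oracle}
Let $r_m=\min_{1\le p\le m}R(U_{p,m})$. For $m\ge2$, let $p<m$ minimize the expected out-of-bag error. Deliver $U_{p,m}$ and report its out-of-bag error. Then $R(U_{p,m})\le\min_{1\le s<m}R_A(s)$ and
\[
\Big(\sqrt{\IM_m}-\sqrt{\IM_m^\circ}\Big)^2\le\frac{75}\eta\,(r_{m-1}-r_m).
\]
The right sides sum to at most $75/\eta$.
\end{prop}
\begin{proof}
The expected out-of-bag error is $R(U_{p,m-1})$, which equals $r_{m-1}$ at the minimizer. Since $U_{p,m}=E(U_{p,m-1}\mid\G_m)$, Lemma \ref{avg} gives
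\[
\tfrac\eta3\,d(U_{p,m},U_{p,m-1})^2\le r_{m-1}-R(U_{p,m})\le r_{m-1}-r_m.
\]
Now apply Lemma \ref{stab}. Lemma \ref{avg} also gives $R(U_{p,m})\le r_{m-1}\le R(U_{s,m-1})\le R_A(s)$ for $s<m$.
\end{proof}

This $p$ depends on $P$, and the estimates available for finding it are unreliable exactly when the fits are unstable. Theorem 6 avoids having to find it. It uses exponential weights \cite{Vovk} with the mixing step of \cite{HW}.

\begin{lem}\label{ew}
At each step $m\ge1$, let finitely many experts $i$ offer models $f_m^i$, let $w_m$ be a probability vector on the experts, and let $H_m=\sum_iw_m^if_m^i$. Suppose that
\begin{equation}\label{update}
w_{m+1}^i=\Big(1-\frac1{(m+1)^2}\Big)\frac{w_m^i\,e^{-\eta\ell(f_m^i,z_{m+1})}}{\sum_jw_m^j\,e^{-\eta\ell(f_m^j,z_{m+1})}}+\frac{\nu_{m+1}^i}{(m+1)^2},
\end{equation}
where $\nu_{m+1}$ is a probability vector and a new expert has previous weight $0$. Then
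\[
\sum_{m=a}^b\big(\ell(H_m,z_{m+1})-\ell(f_m^i,z_{m+1})\big)\le\frac1\eta\log\frac2{w_a^i}.
\]
\end{lem}
\begin{proof}
By exp-concavity the denominator in \eqref{update} is at most $e^{-\eta\ell(H_m,z_{m+1})}$. Hence
\[
w^i_{m+1}\ge\big(1-(m+1)^{-2}\big)\,w_m^i\,e^{\eta(\ell(H_m,z_{m+1})-\ell(f_m^i,z_{m+1}))}.
\]
Multiply these inequalities, and use $w_{b+1}^i\le1$ and $\prod_{m\ge2}(1-m^{-2})=1/2$.
\end{proof}

The last lemma is needed only for the lower bounds. It says that a weak signal cannot pass quickly from unknown to known. The first half of its proof is the usual threshold argument from channel coding \cite{VH}.

\begin{lem}\label{window}
There is a constant $C_0$ with the following property. Let $0<\gamma\le1/60$ and $0<\lambda\le1$, and let the integers $1\le a<b$ satisfy $(b-a)^2\lambda\gamma^2\ge C_0b$. Consider a parameter $\theta$ that is uniform on $\{1,\dots,N\}$. Each row is independently \emph{live} with probability $\lambda$. A live row shows a uniform $\xi\in\{\pm1\}^N$ and a label $y=\pm1$ with mean $\gamma\xi(\theta)$, and the other rows carry no information about $\theta$. Let $\pi_m$ be the posterior after $m$ rows, and call $m$ \emph{undecided} if $\max_i\pi_m(i)\in[0.7,0.9]$. Then, for a suitable $N$, the expected number of undecided $m\in[a,b)$ is at least $1/(600\lambda\gamma^2)$.
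\end{lem}
\begin{proof}
Let $\Lambda_i=\prod(1+\gamma y\xi(i))$, with the product over the live rows among the first $m$. This is the likelihood ratio of $\theta=i$ against fair labels. The variable $\log\Lambda_\theta$ is a sum of $m$ i.i.d.\ terms with mean $\mu\ge\lambda\gamma^2/2$ and variance at most $4\lambda\gamma^2$, neither of which depends on $N$. Take $N=\lceil e^{\mu(a+b)/2}\rceil$. The gap $\mu(b-a)/2$ is at least $C_0/4$, and it is at least $\sqrt{C_0}/8$ standard deviations. For large $C_0$, Chebyshev's inequality gives $\Lambda_\theta\le N/40$ at $m=a$ and $\Lambda_\theta>40N$ at $m=b$, each with probability at least $0.95$.

Let $s_m=E\max_i\pi_m(i)$, which is the best probability of guessing $\theta$. By a change of measure to fair labels, any guess $\hat\theta$ has $\Pr(\hat\theta=\theta,\ \Lambda_\theta\le N/40)\le1/40$. So $s_a\le0.1$. For $i\ne\theta$ we have $E\Lambda_i=1$, so some such $\Lambda_i$ reaches $40N$ with probability at most $1/40$. So $s_b\ge0.9$.

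Let $\phi$ be the $C^1$ convex function on $[0,1]$ that vanishes up to $0.75$, has $\phi''=1$ on $(0.75,0.85)$, and is affine after that. Then $\phi(0.9)=0.01$ and $\phi(1)=0.02$. Put $\Phi_m=\sum_i\phi(\pi_m(i))=\phi(\max_i\pi_m(i))$. By convexity,
\[
E\Phi_b-E\Phi_a\ge\phi(s_b)-0.02\,s_a\ge0.008.
\]
Each $\pi_m(i)$ is a martingale. It moves only at live rows, and then by at most $3\gamma\le0.05$. If it lies outside $[0.7,0.9]$, its next step stays in an interval on which $\phi$ is affine. At most one $i$ lies inside, so
\[
E\Phi_{m+1}-E\Phi_m\le\tfrac92\lambda\gamma^2\Pr(m\text{ is undecided}).
\]
Summing over $m$ proves the lemma.
\end{proof}

\section{Main Result}

\begin{thm}\label{main}
For every learner $A$ there is a symmetric learner $B$, whose output is a weighted average of fits of $A$ to subsets of the data, such that the following hold for every $P$ when the leave-one-out error \eqref{loo} is reported.
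\begin{enumerate}
\item[(i)] For all $1\le a\le b$, $\ \sum_{m=a}^b(R_B(m)-R_A(m))\le\eta^{-1}\log(6a^2)$.
\item[(ii)] $\sum_{m\ge1}d(B_m,B_{m-1})^2\le46/\eta^2$, and $\sum_{m\ge1}(\sqrt{\IM_m}-\sqrt{\IM_m^\circ})^2\le1200/\eta^2$.
\item[(iii)] Let $R^*=\inf_fL(f)$, $e_M=\max_{M<m\le2M}R_A(m)-R^*$, and $\delta_M=\log(6(2M+1)^2)/(\eta M)$. Then
\[
\frac1M\sum_{m=M+1}^{2M}\big(R_B(m)-R_A(m)\big)_+\le2\sqrt{e_M\delta_M}+3\delta_M.
\]
\item[(iv)] $\hat L_m-L(B_m)\to0$ almost surely. There is a set $\mathcal E$ with $\sum_{m\in\mathcal E}1/m<\infty$, and hence of density zero, outside which $\IM_m=\IM_m^\circ+o(1/m)$. Let $\hat s_m^2$ be the empirical variance of the $m$ losses in \eqref{loo}. Along any sequence of $m\notin\mathcal E$ on which $m\,\IM^\circ_m$ is bounded away from $0$,
\[
\sqrt m\,\big(\hat L_m-L(B_m)\big)/\hat s_m\ \Rightarrow\ N(0,1).
\]
\end{enumerate}
\end{thm}

Part (iii) shows that (i) does not hide large losses at some sample sizes behind gains at others. If $e_M\gg(\log M)/M$, then $R_B(m)\le R_A(m)+o(e_M)$ for all but $o(M)$ values of $m\in(M,2M]$. Part (iv) says that the ordinary error bar is asymptotically valid for the delivered model.

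\begin{proof}
\emph{Construction.} Let $B_0=A_0$. Suppose that $B$ has been defined on samples of fewer than $m$ rows, and put
\[
\bar B_m=\frac1m\sum_{i=1}^mB(S_m^{-i})=E(B_{m-1}\mid\G_m).
\]
We run the scheme of Lemma \ref{ew} along the rows in their given order. The experts at step $m$ are
\begin{itemize}
\item the \emph{current fit}, which offers $A_m$;
\item the \emph{half step}, which offers $H'_m=(H_m+\bar B_m)/2$;
\item for each $1\le s<m$, two \emph{frozen} experts, which offer $A_s$ and $B_s$.
\end{itemize}
The vector $w_1$ gives weight $1/2$ to each of the first two. The vector $\nu_{m+1}$ gives weight $1/3$ each to the current fit, the frozen $A_m$ and the frozen $B_m$. Thus $w_m$ is a function of $z_1,\dots,z_m$.

The half step refers to the output $H_m$ itself, as in the fixed-point constructions for internal regret \cite{BM}. If it has weight $w$, and $F$ is the weighted sum of the other experts' models, then the equation $H_m=F+wH_m'$ has the unique solution
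\[
H_m=\frac{F+(w/2)\bar B_m}{1-w/2}.
\]
This is a convex combination. Finally, let $B_m=E(H_m\mid\G_m)$ be the average of $H_m$ over all orderings of the rows. By induction $B$ is well defined, is symmetric, does not depend on $P$, and outputs weighted averages of fits of $A$.

Every model at step $m$ is independent of $z_{m+1}$. Taking expectations in Lemma \ref{ew} therefore replaces each loss by the corresponding $R$. Also $R_B(m)\le R(H_m)$, by Lemma \ref{avg}.

\emph{Part (i).} The current fit has weight at least $1/(3a^2)$ at step $a$. Apply Lemma \ref{ew}.

\emph{Part (ii).} Lemma \ref{ew}, applied to the half step, gives $\sum_{m\le M}(R(H_m)-R(H'_m))\le\eta^{-1}\log4$. By the second inequality of Lemma \ref{avg},
\begin{equation}\label{self}
\sum_{m=1}^M\Big(R(H_m)-R(\bar B_m)+\frac\eta6\,d(H_m,\bar B_m)^2\Big)\le\frac{2\log4}\eta.
\end{equation}
The first inequality of Lemma \ref{avg}, used twice, gives
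\[
R(H_m)\ge R_B(m)+\frac\eta3\,d(B_m,H_m)^2,\qquad
R(\bar B_m)\le R_B(m-1)-\frac\eta3\,d(\bar B_m,B_{m-1})^2.
\]
Insert these in \eqref{self}. The learning curve telescopes to $R_B(M)-R_B(0)\ge-1$, so
\[
\frac\eta3\sum_{m=1}^M\Big(d(B_m,H_m)^2+\frac12\,d(H_m,\bar B_m)^2+d(\bar B_m,B_{m-1})^2\Big)\le1+\frac{2\log4}\eta.
\]
By the triangle inequality and Cauchy--Schwarz, $\beta_m=d(B_m,B_{m-1})^2$ is at most $4$ times the $m$th summand. Hence
\[
\sum_m\beta_m\le\frac{12}{\eta}\Big(1+\frac{2\log 4}{\eta}\Big)\le\frac{46}{\eta^2}.
\]
Lemma \ref{stab} gives the second claim.

\emph{Part (iii).} Let $\Lambda=M\delta_M$, $1\le k\le M$ and $u(m)=R_B(m)-R^*\ge0$. Each expert frozen at $s\le2M$ has weight $1/(3(s+1)^2)$ at step $s+1$. So
\[
\frac1k\sum_{i=1}^kR_B(s+i)\le\min\big(R_A(s),R_B(s)\big)+\frac\Lambda k.
\]
Since $(R_B(s)-R_A(s))_+=R_B(s)-\min(R_A(s),R_B(s))$, this gives
\[
\big(R_B(s)-R_A(s)\big)_+\le\frac1k\sum_{i=1}^k\big(u(s)-u(s+i)\big)+\frac\Lambda k.
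\]
Sum over $M<s\le2M$. For each $i$, the sum of $u(s)-u(s+i)$ telescopes to at most $\sum_{s=M+1}^{M+k}u(s)$, and this is at most $ke_M+\Lambda$ by (i). The total is therefore at most $ke_M+\Lambda+M\Lambda/k$. The choice $k=\min(M,\lceil\sqrt{M\Lambda/e_M}\rceil)$ bounds it by $2\sqrt{M\Lambda e_M}+3\Lambda$.

\emph{Part (iv).} By \eqref{s1} and (ii), the variables $\hat L_m-L(B_m)-Z_m$ have summable second moments, so they tend to $0$ almost surely. So does $Z_m$, by Hoeffding's inequality and the Borel--Cantelli lemma.

Choose $\lambda_m\uparrow\infty$ with $\sum\lambda_m\beta_m<\infty$, and let $\mathcal E=\{m:\lambda_m\beta_m>1/m\}$. Then $\sum_{m\in\mathcal E}1/m<\infty$, and $m\beta_m\to0$ outside $\mathcal E$. Lemma \ref{stab} gives $\IM_m=\IM_m^\circ+o(1/m)$ there. Along the sequences in the statement, $v_m$ is bounded away from $0$ by \eqref{s3}. Since $Z_m$ is a mean of bounded i.i.d.\ terms, $\sqrt{m/v_m}\,Z_m\Rightarrow N(0,1)$. The remainder in \eqref{s1} is $o_P(m^{-1/2})$. Finally, by \eqref{s2}, $\hat s_m$ differs by $o_P(1)$ from the empirical standard deviation of the $\bar g(z_i)$, and hence from $\sqrt{v_m}$.
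\end{proof}

The proof rests on the curvature of the loss. Classification error has none, and there the conclusion fails for every method. A \emph{procedure} is any rule, possibly randomized, that maps $S_m$ to a model $B_m$ and a report $\hat L_m$. Its classifiers may be randomized too.

\begin{thm}\label{class}
There is a constant $c>0$ with the following property. For all integers $M,D$ with $60\le D\le cM^{1/4}$, there is a binary classification learner $A$ such that, under the $0$--$1$ loss, every procedure has
\[
\frac{D^2}M\sum_{m=M+1}^{2M}\big(R_B(m)-R_A(m)\big)+\frac1D\sum_{m=M+1}^{2M}\IM_m\ge c
\]
for some $P$.
\end{thm}

In Theorem \ref{main} these two sums are $O(\log M)$ and $O(1)$. Here, taking $D$ to be a large constant shows that if the second sum is $O(1)$ for all $P$, then the first has order $M$ for some $P$. Taking $D$ as large as possible shows that if the first is at most $o(\sqrt M)$ for all $P$, then the second has order at least $M^{1/4}$ for some $P$.

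\begin{proof}
We draw $P$ at random and let $A$ be the Bayes classifier for this prior. Let $\rho_m$ and $I_m$ be the prior averages of $R_B(m)-R_A(m)$ and $\IM_m$. Both are nonnegative, and it suffices to prove the inequality for them.

\emph{The rows.} Let $G=\lfloor M/(32C_0D^4)\rfloor$, which is at least $1$ if $c$ is small. Let $T_j=M+1+(j-1)\lfloor M/D\rfloor$. For $j\le D$, \emph{stage} $j$ consists of the sample sizes $T_j\le m\le T_{j+1}-2$. A row has a group $g\le G$, a type $t\le2D$, and sign vectors $\xi^j\in\{\pm1\}^{N_j}$ for $j\le D$, all independent and uniform. The parameters $\theta(j,g)\in\{1,\dots,N_j\}$ are also independent and uniform, and are common to all rows. The label is $y=\xi^t(\theta(t,g))$ if $t\le D$, and is a fair sign otherwise.

We hide $\omega_j=(\xi^j,\min(t,j))$ until stage $j$ by secret sharing \cite{Shamir}. Code $\omega_j$ as a vector over a large prime field $\mathbb F_q$. As part of $P$, draw a uniform table $F_j$ that assigns a vector of the same length to each element of $\mathbb F_q$. Also draw a vector-valued polynomial $Q_j$ of degree less than $T_j$, whose constant term lists the table $F_j$ and whose other coefficients are uniform. Each row has its own uniform $u\in\mathbb F_q\setminus\{0\}$, and its input is
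\[
x=\Big(g,\ u,\ \big(\omega_j+F_j(u),\,Q_j(u)\big)_{j\le D}\Big).
\]
Suppose that the values of $u$ are distinct. Then $T_j$ rows determine $Q_j$, and so unlock $\omega_j$ in every input. In fewer than $T_j$ rows, the $j$th pairs are independent uniform noise.

Fix $m$ in stage $j$. Replace the pairs with index above $j$ by independent noise, in the training rows and in the test row, and regard $Q_1,\dots,Q_j$ as known. This changes the joint law of $\theta$, the data, the output and the test row by $O(M^2/q)$ in total variation. Expected errors change by $O(M^2/q)$. So does
\[
E\big(\hat L_m-\Pr(\text{mistake}\mid\theta,\text{data},\text{output})\big)^2,
\]
which is a lower bound for $I_m$ by Jensen's inequality. We take $q$ so large that these changes are negligible. Thus we may assume that exactly $g$, $\xi^1,\dots,\xi^j$ and $\min(t,j)$ are visible.

\emph{One sample size.} Call a row live for $g$ if it is in group $g$ and has $t\ge j$. This has probability $\lambda=1/(2DG\gamma)$, where $\gamma=1/(2D-j+1)\in[1/(2D),1/D]$. Given its visible part, the label of a live row has mean $\gamma\xi^j(\theta(j,g))$. A row with $t<j$ involves only $\theta(t,g)$. The coordinates of $\theta$ therefore remain independent under the posterior.

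Let $h\in[-1,1]$ be the mean output of the delivered classifier, and put $\hat h_g(i)=E(h\,\xi^j(i)\mid\text{live for }g)$. Its error given $\theta$ is
\[
(\text{terms not involving }\theta(j,\cdot))-\frac1{4DG}\sum_g\hat h_g(\theta(j,g)).
\]
Suppose that $m$ is undecided for $\theta(j,g)$. Let $i^*$ be the posterior mode, $\pi\in[0.7,0.9]$ its probability, and $\alpha=\hat h_g(i^*)$. For $i\ne i^*$ we have $\hat h_g(i)+\alpha\le E|\xi^j(i)+\xi^j(i^*)|=1$. There are two cases.
\begin{itemize}
\item If $\alpha\ge2/3$, then all other $\hat h_g(i)$ are at most $1/3$. The posterior variance of $\hat h_g(\theta(j,g))$ is then at least $\pi(1-\pi)/9\ge0.01$.
\item If $\alpha<2/3$, replace $h$ by $\xi^j(i^*)$ on the rows that are live for $g$. This raises the posterior mean of $\hat h_g(\theta(j,g))$ from at most $\pi\alpha+(1-\pi)(1-\alpha)$ to $\pi$. The gain is at least $(2\pi-1)(1-\alpha)>0.1$.
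\end{itemize}
The posterior variances add over $g$, and the mean square error of any report is at least the posterior variance. The gains also add, and the Bayes classifier is at least as good as the modified one. Hence
\begin{equation}\label{count}
40DG\,\rho_m+1600D^2G^2I_m\ge E\,\#\{g:m\text{ is undecided for }\theta(j,g)\}.
\end{equation}

\emph{Summing.} Apply Lemma \ref{window} with $a=T_j$ and $b=T_{j+1}-2$. Its hypothesis holds by the choice of $G$, because $b-a\ge M/(2D)$, $b\le2M$ and $\lambda\gamma^2\ge1/(4GD^2)$. Let $N_j$ be the number that it provides. Since $\lambda\gamma^2\le1/(GD^2)$, each of the $DG$ pairs $(j,g)$ is undecided at no fewer than $GD^2/600$ sample sizes in expectation. Summing \eqref{count} and dividing by $G^2D^3$ gives
\[
\frac{40}{GD^2}\sum_m\rho_m+\frac{1600}D\sum_mI_m\ge\frac1{600}.
\]
Since $GD^2\ge M/(64C_0D^2)$, the theorem follows.
\end{proof}

A single stage of this construction shows that Theorem \ref{main} cannot be improved to a bound $\IM_m=O(1/m)$ that is uniform in $m$ and $P$. The case of interest is $\rho=O(\log M)$.

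\begin{prop}\label{exc}
For squared error there is a constant $c>0$ with the following property. For $1\le\rho\le cM$ there is a learner $A$ such that, if a procedure satisfies $\sum_{m=M}^{b}(R_B(m)-R_A(m))\le\rho$ for all $b\le2M$ and all $P$, then $\IM_m\ge c/\sqrt{M\rho}$ for some $P$ and some $m\in[M,2M]$.
\end{prop}
\begin{proof}
Rescale the labels to $\pm1$. Let $\gamma=1/60$ and $G=\lceil C_1\rho\rceil$, with $C_1$ to be chosen. Apply Lemma \ref{window} with $\lambda=1/G$, $a=M$ and $b=M+\lceil\sqrt{2C_0MG}/\gamma\rceil$, which is at most $2M$ for small $c$. The input is a uniform pair $(g,\xi)$, and the label has mean $\gamma\xi(\theta(g))$, with the $\theta(g)$ independent and uniform. Let $\pi_g$ be the posterior of $\theta(g)$, and let $A$ be the posterior mean of the label.

A model $h$ has $L(h)=1+Eh^2-(2\gamma/G)\sum_g\hat h_g(\theta(g))$, where $\hat h_g(i)=E(h\,\xi(i)\mid g)$. By Bessel's inequality, its posterior expected error exceeds that of $A$ by at least $G^{-1}\sum_{g,i}(\hat h_g(i)-\gamma\pi_g(i))^2$. In an undecided group, either some $|\hat h_g(i)-\gamma\pi_g(i)|$ exceeds $\gamma/10$, or $\hat h_g$ is at least $0.6\gamma$ at the mode and at most $0.4\gamma$ elsewhere. In the second case $\hat h_g(\theta(g))$ has posterior variance at least $0.0036\gamma^2$. As in \eqref{count}, summing over $a\le m<b$ gives $G\sum\rho_m+G^2\sum I_m\ge c_1G^2$ for an absolute constant $c_1>0$. With $C_1=2/c_1$ this forces $\sum I_m\ge c_1/2$, and the sum has $O(\sqrt{M\rho})$ terms.
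\end{proof}

\section{Computational Cost}

The learner of Theorem \ref{main} fits $A$ to every subset of the rows. We now show that for squared error on $[0,1]$, polynomially many fits suffice if the leading constant is given up.

One \emph{run} puts the rows in random order and fits $A$ to each initial segment, using a fresh shuffle of the segment and fresh internal randomness each time. For an input $x$, let $a_m$ be the prediction of the $m$th fit. Starting from $h_0=1/2$ and $W_0=0$, set
\begin{equation}\label{ema}
h_{m+1}=h_m+\frac{a_{m+1}-h_m}{k_m+1},\qquad W_{m+1}=W_m+(a_{m+1}-h_m)^2,
\end{equation}
where $k_m=2^{j_m}$ is the largest power of two not exceeding $1+W_m/2$. This is a moving average with window $k_m$. The window plays the role of a test set size, and it grows only as fast as averaging has paid for it.

\begin{thm}\label{fast}
Let $B_m$ be the average of $h_m$ over $m$ independent runs. Report \eqref{loo}, with each leave-one-out prediction also averaged over $m$ runs. This uses $m^3$ fits of $A$. There is an absolute constant $C$ such that for every $A$, every $P$ and every $M\ge2$,
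\[
\sum_{m=1}^M\big(R_B(m)-R_A(m)\big)\le\frac14,\qquad\sum_{m=1}^M\IM_m\le C\log M.
\]
\end{thm}

A free test set of $m$ rows at every size would give the same order, since $\sum_{m\le M}1/m\sim\log M$.

\begin{proof}
\emph{Accuracy.} For any $y\in[0,1]$, \eqref{ema} gives the identity
\[
(h_{m+1}-y)^2-(a_{m+1}-y)^2=k_m\big((h_m-y)^2-(h_{m+1}-y)^2\big)-\frac{k_m}{k_m+1}(a_{m+1}-h_m)^2.
\]
Sum by parts over $m<M$. As $k_m$ is nondecreasing, the total is at most $1/4+(k_{M-1}-1)-W_M/2\le1/4$. Taking expectations and using convexity proves the first claim.

\emph{Integrity.} Fix $x$, and let $b_m=E(h_m\mid\G_m)$, the limit of infinitely many runs. We show that
\begin{equation}\label{goal}
\sum_{m<M}E(b_{m+1}-b_m)^2=O(\log M),
\end{equation}
uniformly in $x$. Put $t_m=(a_{m+1}-h_m)^2/(k_m+1)$. Since $k_m+1\ge(5+W_{m+1})/4$ and $W_M\le M$,
\begin{equation}\label{budget}
\sum_{m<M}t_m\le4\log(1+M/5),\qquad j_M\le\log_2(1+M/2).
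\end{equation}
Let $b'_m=E(h_m\mid\G_{m+1})$. Then $E(b_{m+1}-b_m')^2\le E(h_{m+1}-h_m)^2\le Et_m$, so it remains to bound $b_m-b_m'$.

Let $f_m=E(h_m\mid\G_m,j_m)$ and $f_m'=E(h_m\mid\G_{m+1},j_m)$. Write $f'_m=\varphi(j_m)$, where $\varphi$ is a $\G_{m+1}$-measurable function with values in $[0,1]$. Let $\pi_m$ and $\pi_m'$ be the conditional laws of $j_m$ given $\G_m$ and $\G_{m+1}$. Then
\[
b_m-b_m'=E(f_m-f'_m\mid\G_m)+\sum_j\varphi(j)\big(\pi_m(j)-\pi'_m(j)\big).
\]
It is therefore enough to show that $\Delta_m=E(f_m-f_m')^2$ and $E\|\pi_m-\pi'_m\|_1^2$ both sum to $O(\log M)$.

For the first sum, let $V_m=E\Var(h_m\mid\G_m,j_m)$, so that $E\Var(h_m\mid\G_{m+1},j_m)=V_m+\Delta_m$. Given $\G_{m+1}$, the prediction $a_{m+1}$ is independent of $(h_m,j_m)$. So given $(\G_{m+1},j_m)$, the variance of $h_{m+1}$ is at least $1-2/(k_m+1)$ times the variance of $h_m$, and the latter is at most the mean of $(a_{m+1}-h_m)^2$. Hence
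\[
V_m+\Delta_m-2Et_m\le E\Var(h_{m+1}\mid\G_{m+1},j_m)\le V_{m+1}+\Pr(j_{m+1}\ne j_m).
\]
The second inequality comes from evaluating at $j_m$ the best predictor of $h_{m+1}$ from $(\G_{m+1},j_{m+1})$. Summing and using \eqref{budget} gives $\sum\Delta_m\le V_M+2\sum Et_m+Ej_M=O(\log M)$.

For the second sum we use the continuity of entropy after smoothing, as in \cite{PW}. Let $\zeta$ be an independent integer with $\Pr(\zeta=s)=2^{-|s|}/3$, and let a tilde denote convolution with its law. We have $\pi(s)=5\tilde\pi(s)-2\tilde\pi(s-1)-2\tilde\pi(s+1)$, so $\|\pi_m-\pi_m'\|_1\le9\|\tilde\pi_m-\tilde\pi'_m\|_1$. Writing $\mathsf H$ for entropy, Pinsker's inequality gives
\[
E\|\pi_m-\pi_m'\|_1^2\le162\,\big(\mathsf H(j_m+\zeta\mid\G_{m+1})-\mathsf H(j_m+\zeta\mid\G_m)\big).
\]
The conditional law $\nu$ of $j_{m+1}+\zeta$ given $\G_{m+1}$ changes by a factor of at most $2$ between neighboring integers. By Gibbs' inequality,
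\[
\mathsf H(j_m+\zeta\mid\G_{m+1})\le-E\log\nu(j_m+\zeta)\le\mathsf H(j_{m+1}+\zeta\mid\G_{m+1})+(\log2)\,E(j_{m+1}-j_m).
\]
In the same way, $\mathsf H(j_M+\zeta)\le\mathsf H(\zeta)+(\log2)Ej_M$. The sum now telescopes to at most $324(\log2)Ej_M$. This proves \eqref{goal}.

The squared loss is $2$-Lipschitz. So \eqref{goal} and Lemma \ref{stab} give $\sum_{m\le M}\IM_m=O(\log M)$ for the symmetric learner $b_m$. Using $m$ runs changes each prediction by at most $1/(4m)$ in mean square. It therefore changes both the true error and the report by at most $1/m$ in mean square, which adds $O(\log M)$ to the sum.
\end{proof}

\section{Discussion}

For bounded squared error, the conflict between training and testing that leads to the $m^{2/3}$ law of \cite{D24,D25} comes from insisting on a single fit. If fits may be averaged, any learner can be given the integrity of a free test set of size $m$, at almost every $m$, for a bounded total cost in accuracy. This covers trees and neural networks as well as linear models. For classification error the conflict remains, although a probabilistic classifier can still be evaluated for free under the Brier score.

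The results have limits. The report concerns the averaged model, and says nothing about a single fit of $A$. The loss must be bounded, so Gaussian responses have to be clipped. The exceptional set depends on $P$, and we do not give a way to recognize its members from the data. We also leave open whether the leading constant in Theorem \ref{main} can be attained with polynomially many fits, and what the exact trade-off is for classification error.

\begin{thebibliography}{99}
\small
\bibitem{BS} R.~F. Barber and R.~J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
\bibitem{BBJM} P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
\bibitem{BKL} A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. \emph{COLT}, 1999.
\bibitem{BM} A. Blum and Y. Mansour. From external to internal regret. \emph{J. Mach. Learn. Res.} 8, 2007.
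\bibitem{Monotone} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. \emph{COLT}, 2022.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{Breiman} L. Breiman. Bagging predictors. \emph{Mach. Learn.} 24, 1996.
\bibitem{DW} L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{D24} A. Dubbs. Test set sizing via random matrix theory. \emph{Oper. Res. Forum} 5, 2024.
\bibitem{D25} A. Dubbs. Test set sizing for regularized models. arXiv:2504.19231, 2025.
\bibitem{vE} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{GNSW} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.
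\bibitem{HW} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Mach. Learn.} 32, 1998.
\bibitem{Joseph} V.~R. Joseph. Optimal ratio for data splitting. \emph{Stat. Anal. Data Min.} 15, 2022.
\bibitem{Kearns} M. Kearns. A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split. \emph{Neural Comput.} 9, 1997.
\bibitem{KB} B. Kim and R.~F. Barber. Black-box tests for algorithmic stability. \emph{Inf. Inference} 12, 2023.
\bibitem{NUW1} I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
\bibitem{NUW2} I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
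\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.
\bibitem{SBW} J.~A. Soloff, R.~F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{VH} S. Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{Vovk} V. Vovk. Aggregating strategies. \emph{COLT}, 1990.
\end{thebibliography}

\end{document}
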